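# The Complexity of Counting in the Fluted Fragment with Transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that satisfiability for the two-variable fluted fragment with one transitive relation becomes 2-NExpTime-hard when the quantifier "there is at most one" is added. The best previous lower bound was ExpSpace. The new bound is exact. More generally, for each fixed $m\ge2$, satisfiability and finite satisfiability for the $m$-variable fluted fragment with counting quantifiers and one transitive relation are $\max(2,m-1)$-NExpTime-complete. This holds with or without equality, and with numbers coded in binary.

## 1 Introduction

A first-order formula is *fluted* if the arguments of each atom are the most recently quantified variables, listed in order of quantification. The restriction makes equally good sense for counting quantifiers. Here are two fluted sentences.

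> Every editor sends some manuscript to at least two referees
> $\forall x_1(\mathrm{editor}(x_1)\to\exists x_2(\mathrm{ms}(x_2)\wedge\exists_{\ge2}x_3(\mathrm{referee}(x_3)\wedge\mathrm{sends}(x_1,x_2,x_3))))$

> Every bicycle has at most two parts which are wheels
> $\forall x_1(\mathrm{bicycle}(x_1)\to\exists_{\le2}x_2(\mathrm{hasPart}(x_1,x_2)\wedge\mathrm{wheel}(x_2)))$

In the second, one would like hasPart to be transitive. The transitivity axiom is not fluted, so this has to be stipulated in the semantics. We determine what the stipulation costs.

The fluted fragment goes back to Quine, and its present definition is due to Purdy [11]. Pratt-Hartmann, Szwast and Tendera [7] showed that satisfiability for its $m$-variable part is $\lfloor m/2\rfloor$-NExpTime-hard and, for $m\ge3$, in $(m-2)$-NExpTime. Decidability survives the addition of counting quantifiers [6], even periodic ones [5].

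Transitivity was added by Pratt-Hartmann and Tendera [8]. They proved that, with one transitive relation, every satisfiable $m$-variable sentence has a model of $(m+1)$-tuply exponential size, whereas three transitive relations, or two with equality, give undecidability. They later extended the positive result in two directions. With equality, the finite model property fails, but satisfiability is in $m$-NExpTime and finite satisfiability is in $(m+1)$-NExpTime [9]. With counting and without equality, the finite model property holds, and satisfiability is in $(m+1)$-NExpTime [10]. The latter paper also proves ExpSpace-hardness for two variables, even without counting, and undecidability for counting with two transitive relations. We know of no published bound for counting, equality and transitivity together.

Modal logic suggests that counting and transitivity should be expensive in combination. Kazakov and Pratt-Hartmann [4] showed that graded modal logic over transitive frames is NExpTime-complete. Their lower bound uses at-most-one restrictions to glue the branches of a tree into an exponentially large grid. We borrow this idea. Our grid is doubly exponential, however, so an element can no longer record its coordinates in unary predicates. We instead build a pyramid of overlapping blocks, in which an element needs only its level and its coordinates modulo 8.

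We show in the sequel that the resulting lower bounds are exact. The table concerns fluted logic with counting and one transitive relation. The earlier bounds are for the equality-free logic. Ours hold with or without equality, for both satisfiability and finite satisfiability.

| Variables | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| 2 | ExpSpace [10] | 3-NExpTime [10] | 2-NExpTime-complete |
| 3 | ExpSpace [10] | 4-NExpTime [10] | 2-NExpTime-complete |
| $m\ge4$ | $\lfloor m/2\rfloor$-NExpTime [7] | $(m+1)$-NExpTime [10] | $(m-1)$-NExpTime-complete |

The upper bounds rest on a combinatorial fact: a finite transitive structure has a substructure of bounded size in which every element keeps enough successors *and* enough non-successors. A parametrized version of this fact, together with Ramsey's theorem, handles infinite structures.

## 2 Preliminaries

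Signatures are relational. The binary predicate $T$ is always interpreted as a transitive relation. Equality, when allowed, is treated syntactically as a binary predicate. We write $[n]=\{0,\dots,n-1\}$, $\exp_0(n)=n$ and $\exp_{h+1}(n)=2^{\exp_h(n)}$.

Define sets of formulas $\mathcal{FLC}^{[j]}$, for $j\ge0$, as follows.

- An atom whose argument list is a suffix of $x_1,\dots,x_j$ is in $\mathcal{FLC}^{[j]}$.
- $\mathcal{FLC}^{[j]}$ is closed under Boolean operations.
- If $\varphi\in\mathcal{FLC}^{[j+1]}$, then $\exists_{\le M}x_{j+1}\varphi$ and $\exists_{\ge M}x_{j+1}\varphi$ are in $\mathcal{FLC}^{[j]}$.

Subscripts are written in binary, and $\exists$ and $\forall$ are the usual abbreviations. We denote by $\mathcal{FLC}^m_=1\mathrm T$ the set of sentences in $\mathcal{FLC}^{[0]}$ using only $x_1,\dots,x_m$, with $T$ and equality allowed. Omitting the subscript $=$ forbids equality, and omitting $\mathcal C$ forbids quantifiers other than $\exists$ and $\forall$. The size of $\varphi$ is $\|\varphi\|$.

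A *$j$-type* is a truth assignment to the atoms of $\mathcal{FLC}^{[j]}$ over the signature at hand. In a given structure, each $j$-tuple $\bar a$ has a $j$-type $\mathrm{ftp}[\bar a]$. It determines the types of all suffixes of $\bar a$, and we say that it *extends* them.

A sentence is in *normal form* if it has no proposition letters and is of the shape
$$\bigwedge_i\forall x_1\cdots x_{m-1}\big(\alpha_i\to\exists_{\bowtie_iM_i}x_m\,\gamma_i\big),\tag{NF}$$
where $\alpha_i\in\mathcal{FLC}^{[m-1]}$ and $\gamma_i\in\mathcal{FLC}^{[m]}$ are quantifier-free, and each $\bowtie_i$ is $\le$ or $\ge$.

**Lemma 1.** *Let $m\ge2$. A nondeterministic polynomial-time procedure converts any $\varphi\in\mathcal{FLC}^m_=1\mathrm T$ to normal form, adding only predicates of arity less than $m$, so that $\varphi$ is satisfiable over a domain $A$ if and only if some outcome is.*

*Proof.* This is the standard renaming argument. Repeatedly replace an innermost quantified subformula $\theta$ by a fresh atom $p$, and add the universal closures of $p\to\theta$ and $\neg p\to\neg\theta$. Absorb the negation into the counting quantifier, and shift indices so that the counted variable is $x_m$. Finally, guess the values of all proposition letters and simplify. ∎

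## 3 Upper bounds for fluted logic with counting and one transitive relation

The argument has three stages. We first extract small subsets from arbitrary transitive structures. We then apply the result to three-variable sentences. Finally, we remove any further variables, at the cost of one exponential each.

### 3.1 Faithful subsets

Fix a countable set $A$ with a transitive relation $T$, a number $k\ge1$, and a family $\mathcal W$ of at most $N$ subsets of $A$, not all empty. Put $K=kN$.

The *cone* of $a$ is ${\uparrow}a=\{a\}\cup\{b\mid T(a,b)\}$. Elements with the same cone form a *clique*, and $b$ is *strictly above* $a$ if ${\uparrow}b\subsetneq{\uparrow}a$. A set $B$ *supplies* a set $X$ if $|B\cap X|\ge\min(k,|X|)$. A non-empty $B\subseteq A$ is *faithful* if it supplies both $W\cap{\uparrow}a$ and $W\setminus{\uparrow}a$, for all $a\in B$ and $W\in\mathcal W$.

An infinite structure need not have a finite faithful subset, so we use parametrized sets. An *$(s,d)$-array* is a non-empty list $F$ of at most $s$ functions $\mathbb N^d\to A$. We call $d$ its *dimension*. For infinite $H\subseteq\mathbb N$, put
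$$F[H]=\{f(\bar n)\mid f\in F,\ \bar n\in H^d\}.$$
Thus a non-empty finite set is an array of dimension 0, and a sequence is a $(1,1)$-array. We may raise the dimension by adding dummy arguments, and form unions by concatenating lists.

We may also *substitute*. Let $F$ be an $(s,d)$-array, and let $G_x$ be an $(s',d')$-array for each $x\in F[\mathbb N]$. List $G_x$ as $g_{x,1},\dots,g_{x,s'}$, with repetitions if necessary. The functions $(\bar n,\bar n')\mapsto g_{f(\bar n),j}(\bar n')$, for $f\in F$ and $j\le s'$, form an $(ss',d+d')$-array whose value at $H$ is $\bigcup_{x\in F[H]}G_x[H]$.

We begin with successors, using a variant of the selection of maximal points familiar from modal logic [3]. Let $D=(N+2)(K+1)$.

**Lemma 2.** *For every $a\in A$ there is a $(D^{K+1},K+1)$-array $F_a$ such that, for all infinite $H$:*

1. *$a\in F_a[H]\subseteq{\uparrow}a$;*
2. *$F_a[H]$ supplies $W\cap{\uparrow}x$ for all $x\in F_a[H]$ and $W\in\mathcal W$.*

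*If $A$ is finite, $F_a$ may be taken of dimension 0.*

*Proof.* Let $\rho(x)=\sum_{W}\min(k,|W\cap{\uparrow}x|)\le K$. No summand increases when we pass from $x$ to an element of its cone. We construct a $(D^{r+1},r+1)$-array by induction on $r=\rho(a)$.

Let $Z=\{x\in{\uparrow}a\mid\rho(x)=r\}$. For $x\in Z$, let $\mathcal U(x)$ be the set of those $W$ which contain an element of $Z$ strictly above $x$. Choose $e\in Z$ with $\mathcal U=\mathcal U(e)$ minimal under inclusion. Then $\mathcal U(x)=\mathcal U$ for all $x\in Z\cap{\uparrow}e$.

If $\mathcal U\ne\emptyset$, we can therefore find an infinite strictly ascending chain in $Z$ which starts at $e$ and visits the members of $\mathcal U$ in rotation. This cannot happen if $A$ is finite. Let $S$ be the $(N+1,1)$-array consisting of $e$ and, for each $W\in\mathcal U$, the subsequence of the chain lying in $W$. For $x\in S[H]$ and $W\in\mathcal U$, the set $S[H]$ contains infinitely many elements of $W\cap{\uparrow}x$.

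For each $x\in S[\mathbb N]$ and $W\notin\mathcal U$, choose $\min(k,|W\cap{\uparrow}x|)$ elements of $W\cap{\uparrow}x$. Since $W\notin\mathcal U(x)$, each chosen $y$ satisfies either ${\uparrow}y={\uparrow}x$ or $\rho(y)<r$. Let $G_x$ consist of $x$, the chosen elements of the first kind, and the arrays $F_y$ for those of the second kind. This is a $((K+1)D^r,r)$-array.

Obtain $F_a$ by substituting the $G_x$ into $S$ and adding $a$. The size bound and (1) are immediate. Property (2) holds for the elements of $S[H]$ by construction, and hence for all elements with the same cones. It holds for the elements of the sets $F_y[H]$ by induction. Finally, it passes from $e$ to $a$, because ${\uparrow}e\subseteq{\uparrow}a$ and the summands of $\rho(e)$ and $\rho(a)$ agree. ∎

Non-successors look more troublesome, since passing to one need not shrink the cone. We measure progress in a linear extension instead.

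**Lemma 3.** *There is an $(s,d)$-array $F$, with $s=2^{O(K^3)}$ and $d=O(K^2)$, such that $F[H]$ is faithful for every infinite $H$. If $A$ is finite, it has a faithful subset of size $2^{O(K^3)}$.*

*Proof.* Extend the partial order of cliques to a linear order. This gives a linear preorder $\sqsubseteq$ on $A$ whose equivalence classes are the cliques, and in which $b\in{\uparrow}a$ implies $a\sqsubseteq b$.

From each $W$, select elements one at a time, always taking a $\sqsubseteq$-least element among those not yet selected. Stop after $k$ steps, or earlier if there is no such element. Let $C_W$ be the set selected, and let $R_W=W\setminus C_W$. Call $W$ *open* if $|C_W|<k$ and $R_W\ne\emptyset$. In that case $R_W$ has no least element. Being countable, it then contains a strictly descending sequence $z_W$ which eventually passes below each of its elements. Let $C$ be the $(K,1)$-array consisting of all the sets $C_W$ and sequences $z_W$.

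A *marker* is either a singleton $\{c\}$ with $c$ in some $C_W$, or a set $R_W$ with $W$ open. There are at most $K$ markers. Let $\mu(x)$ be the number of markers of which $x$ is a $\sqsubseteq$-lower bound. Thus $x\sqsubseteq y$ implies $\mu(y)\le\mu(x)$. We claim that, for every $x$ and $W$, one of the following holds:

- (a) $C[H]$ supplies $W\setminus{\uparrow}x$ for all infinite $H$;
- (b) $\mu(y)<\mu(x)$ for all $y\in R_W\setminus{\uparrow}x$.

If $R_W=\emptyset$, then (b) is vacuous.

Suppose $W$ is open. If $x$ is a lower bound of $R_W$, then (b) holds, since no element of $R_W$ is such a bound. Otherwise, almost all terms of $z_W$ strictly precede $x$. They lie outside ${\uparrow}x$, so (a) holds.

Suppose finally that $|C_W|=k$. If $C_W$ is disjoint from ${\uparrow}x$, then (a) holds. Otherwise, take $c\in C_W\cap{\uparrow}x$. Any $y\in R_W\setminus{\uparrow}x$ satisfies $x\sqsubseteq c\sqsubseteq y$ and lies outside the clique of $c$. So $x$ is a lower bound of $\{c\}$ and $y$ is not, which gives (b). The claim is proved.

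It follows that, for every $x$, there is a set $Y_x$ of at most $K$ elements, all of smaller $\mu$-value than $x$, such that $C[H]\cup Y_x$ supplies every $W\setminus{\uparrow}x$. Indeed, for each $W$ satisfying (b), take $k$ elements of $R_W\setminus{\uparrow}x$, or all of them if there are fewer.

Define arrays $E_a$ by induction on $\mu(a)$. Start with $F_a$ from Lemma 2, and substitute for each $x$ the union of $\{x\}$ and the arrays $E_y$ with $y\in Y_x$. This is legitimate because $x\in{\uparrow}a$, so that $\mu(y)<\mu(x)\le\mu(a)$. By induction, $E_a$ is a $(D^{(K+2)(\mu(a)+1)},(K+1)(\mu(a)+1))$-array, and $a\in E_a[H]$. Moreover, $E_a[H]\cup C[H]$ supplies $W\cap{\uparrow}x$ and $W\setminus{\uparrow}x$ for all $x\in E_a[H]$ and all $W$.

Substituting the $E_a$ into $C$ now gives $F$. If $A$ is finite, no $W$ is open, and all the arrays have dimension 0. ∎

For sentences with no binary predicate other than $T$, Lemma 5 of [8] gives doubly exponential models. Lemma 3 lowers that bound at once.

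**Corollary 4.** *Suppose $\varphi\in\mathcal{FLC}^2_=1\mathrm T$ has no binary predicates other than $T$ and equality, and its subscripts are written in unary. If $\varphi$ has a finite model, then it has one of size $2^{\|\varphi\|^{O(1)}}$.*

*Proof.* Pass to normal form and take a finite model. Let $\mathcal W$ contain the domain and, for each $i$ and each truth value of $T(x_1,x_2)$, the set of $x_2$ which satisfy $\gamma_i$ given that value and $x_1\ne x_2$. Take $k=1+\max_iM_i$, and restrict to a faithful subset. Upper bounds on numbers of witnesses are preserved. So are lower bounds, because either all the witnesses of a given element survive, or at least $k-1$ do. ∎

### 3.2 The logic $\mathcal{FLC}^3_=1\mathrm T$

Fix a sentence $\varphi$ of the form (NF) with $m=3$, and include $T$ and equality in its signature. Let $N$ be the number of 3-types, and set
$$L=1+\max_iM_i,\qquad M=NL,\qquad k=MN+1.$$
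All these numbers are $2^{O(\|\varphi\|)}$.

Consider a collection of objects labelled with 2-types. Its *profile* is the function $q$ giving the number of occurrences of each 2-type, truncated at $M$. The collection *suits* a 2-type $\tau$ if its labels can be extended to 3-types so that, whenever $\tau\models\alpha_i$, the number of objects satisfying $\gamma_i$ is $\bowtie_iM_i$.

Suitability depends only on the profile. To see this, we transfer an extension from one collection to another with the same profile, treating each label $\sigma$ separately. If $q(\sigma)<M$, we copy the extensions. Otherwise, some extension of $\sigma$ is used at least $L$ times. We use each extension as often as before, up to a maximum of $L$, and give that frequent extension to all remaining objects. We may thus speak of a profile suiting $\tau$.

A *colour* is a pair $(I,q)$, where $I$ is a set of 2-types all extending the same 1-type, and $q$ is a profile suiting every member of $I$. (Incoming and outgoing 2-types are used in a similar way in [7].) A *frame* is a non-empty set $A$ with a transitive relation $T$ and a colour $(I_a,q_a)$ for each element $a$. A *row* for $a$ labels each $b\in A$ with a 2-type $\lambda_a(b)$ so that:

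- **(R1)** $\lambda_a(b)\in I_b$;
- **(R2)** $\lambda_a(b)$ records the actual truth values of $T(a,b)$ and $a=b$;
- **(R3)** the labelling has profile $q_a$.

A frame is *good* if every element has a row.

**Lemma 5.** *The sentence $\varphi$ has a model with domain $A$ if and only if there is a good frame with domain $A$.*

*Proof.* Given a model, put $I_a=\{\mathrm{ftp}[c,a]\mid c\in A\}$ and $\lambda_a(b)=\mathrm{ftp}[a,b]$, and let $q_a$ be the profile of $\lambda_a$. The types $\mathrm{ftp}[c,a,b]$, as $b$ varies, show that $q_a$ suits $\mathrm{ftp}[c,a]$.

Given a good frame, set $\mathrm{ftp}[a,b]=\lambda_a(b)$. By (R1) and (R2), this interprets the unary and binary predicates consistently. For each pair $c,a$, the row $\lambda_a$ suits $\lambda_c(a)\in I_a$. Use a corresponding extension to interpret the ternary predicates on the triples $c,a,b$. Distinct pairs $c,a$ concern disjoint sets of triples, so we obtain a model. ∎

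There are doubly exponentially many colours, but only exponentially many sets $W_\sigma=\{b\mid\sigma\in I_b\}$, one for each 2-type $\sigma$. We take these sets as the family $\mathcal W$.

**Lemma 6.** *The restriction of a good frame to a faithful subset $B$ is good.*

*Proof.* Let $a\in B$, and restrict a row for $a$ to $B$. Only (R3) can fail, and only because some label $\sigma$ is *deficient*, that is, occurs fewer than $q_a(\sigma)$ times. In that case, $\sigma$ originally labelled some $b\notin B$, and in particular $b\ne a$. Let $X$ be whichever of $W_\sigma\cap{\uparrow}a$ and $W_\sigma\setminus{\uparrow}a$ contains $b$. Since $B$ supplies $X$ without including it, $B\cap X$ has at least $k-1=MN$ elements other than $a$.

Fewer than $MN$ elements carry labels $\sigma'$ which occur at most $q_a(\sigma')$ times. Hence some $b'\in B\cap X$, different from $a$, has a label $\sigma'$ occurring more than $q_a(\sigma')$ times, and necessarily $q_a(\sigma')=M$. Relabel $b'$ with $\sigma$. This respects (R1) and (R2), reduces the deficiency of $\sigma$, and creates no new deficiency. Repeating the step finitely often gives a row. ∎

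Lemmas 3, 5 and 6 suffice for finite satisfiability. For general satisfiability, we need finite descriptions of infinite frames. Given an element $a$ of a frame, divide the elements $b$ into classes according to the colour of $b$ and the truth values of $T(a,b)$ and $a=b$. The *census* of $a$ consists of its colour and the sizes of these classes, truncated at $k$.

**Lemma 7.** *Whether an element has a row depends only on its census.*

*Proof.* Given a row for $a$, reserve $q_a(\sigma)$ elements with label $\sigma$, for each $\sigma$. Fewer than $k$ elements are reserved, and every unreserved element has a label $\sigma$ with $q_a(\sigma)=M$. Now take an element with the same census, in any frame. On classes of size less than $k$, copy the labels. On each other class, copy the labels of its reserved elements, and give all remaining members the label of one of its unreserved elements. The result is a row. ∎

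Let $X\subseteq\mathbb N$ and $s,d\ge1$. A *uniform frame over $X$* is a frame together with a map $\iota$ from $[s]\times X^d$ onto its domain, subject to the following condition. The colours of $\iota(j,\bar n)$ and $\iota(j',\bar n')$, and whether these elements are equal or $T$-related, depend only on $j$, $j'$ and the order type of the tuple $\bar n\bar n'$. This is the indiscernibility of Ehrenfeucht and Mostowski [2].

Put $w=(d+1)(kd+1)$. An *$(s,d)$-certificate* is a uniform frame over $[w]$ in which $\iota(j,\bar n)$ has a row whenever all entries of $\bar n$ are less than $d(kd+1)$.

**Lemma 8.** *If there is a certificate, then $\varphi$ is satisfiable. If $\varphi$ is satisfiable, then there is an $(s,d)$-certificate with $s$ and $d$ bounded as in Lemma 3, where $K=kN$.*

*Proof.* We first show that a uniform frame over $\mathbb N$ is good if and only if its restriction to $[w]$ is a certificate.

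Let $a=\iota(j,\bar n)$. A statement that one of the classes of $a$ has at least $e\le k$ members is witnessed by $e$ index tuples. These involve at most $kd$ numbers, and only the order type of those numbers together with $\bar n$ matters. So the census is unchanged if we shrink to $kd$ every longer run of unused numbers below or between the entries of $\bar n$. After this shrinking, all entries are less than $d(kd+1)$. For any tuple with such entries, the witnesses can be found within $[w]$, by moving down the numbers which exceed $\max\bar n$. Its census is therefore the same in the restriction. The equivalence now follows from Lemma 7.

Given a certificate, define colours, $T$ and an identification relation on $[s]\times\mathbb N^d$ by copying according to order types. We need the identification to be an equivalence relation respecting colours and $T$, and we need $T$ to be transitive. Each of these conditions involves at most three tuples, so it is inherited from $[w]$, as $w\ge3d$. The quotient is a uniform frame over $\mathbb N$ extending the certificate. It is good, so $\varphi$ is satisfiable by Lemma 5.

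Conversely, a satisfiable $\varphi$ has a countable model, and hence a countable good frame. Take $F$ from Lemma 3, with $d\ge1$. Classify each $2d$-element subset of $\mathbb N$, enumerated increasingly, by the table of colours, equalities and $T$-facts among the elements $f(\bar n)$ with $f\in F$ and arguments from that subset. There are finitely many tables, so Ramsey's theorem gives an infinite homogeneous set $H$. Then $F[H]$ is a uniform frame over $H$, and it is good by Lemma 6. Identify $H$ with $\mathbb N$ and restrict to $[w]$. ∎

**Lemma 9.** *Every finitely satisfiable $\mathcal{FLC}^3_=1\mathrm T$-sentence has a model of doubly exponential size. Satisfiability and finite satisfiability for this logic are in 2-NExpTime.*

*Proof.* Apply Lemma 1. Since $K=2^{O(\|\varphi\|)}$, Lemmas 3, 5 and 6 give the size bound, and a model of that size can be guessed and checked. The certificate of Lemma 8 has $sw^d$ index tuples, which is again doubly exponential. Guess it, together with the required rows and the extensions showing that its colours are legitimate. All conditions can be checked in time polynomial in the size of these data. ∎

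### 3.3 The logics $\mathcal{FLC}^m_=1\mathrm T$ for $m>3$

The elimination of variables goes back to [7]. We use the form suggested by Kojelis's locally homogeneous models [5], which preserves the domain.

**Lemma 10.** *Let $m\ge3$. From a normal-form $\varphi\in\mathcal{FLC}^{m+1}_=1\mathrm T$ one can compute, in exponential time, a normal-form $\varphi'\in\mathcal{FLC}^m_=1\mathrm T$ satisfiable over the same domains.*

*Proof.* For each $m$-type $\tau$, introduce a predicate $e_\tau$ of arity $m-1$ and, for each $(m+1)$-ary predicate $p$, a predicate $p_\tau$ of arity $m$. Obtain $\gamma_i^\tau$ from $\gamma_i$ by replacing each $p(x_1,\dots,x_{m+1})$ with $p_\tau(x_2,\dots,x_{m+1})$. Let $\varphi'$ be the conjunction of the sentences
$$\forall x_1\cdots x_m\big(\tau\to e_\tau(x_2,\dots,x_m)\big)$$
and, whenever $\tau\models\alpha_i$,
$$\forall x_2\cdots x_m\big(e_\tau(x_2,\dots,x_m)\to\exists_{\bowtie_iM_i}x_{m+1}\gamma_i^\tau\big),$$
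with all variable indices in the latter decreased by one.

Take a model of $\varphi$. Make $e_\tau(\bar a)$ true just when $\mathrm{ftp}[c,\bar a]=\tau$ for some $c$. In that case fix one such $c$, and let $p_\tau(\bar a,b)$ agree with $p(c,\bar a,b)$ for all $p$ and $b$. This gives a model of $\varphi'$.

Conversely, take a model of $\varphi'$. Let $p(c,\bar a,b)$ agree with $p_\tau(\bar a,b)$, where $\tau=\mathrm{ftp}[c,\bar a]$. Then $e_\tau(\bar a)$ holds, and $\gamma_i(c,\bar a,b)$ agrees with $\gamma^\tau_i(\bar a,b)$ for all $b$. This gives a model of $\varphi$. ∎

**Theorem 11.** *Fix $m\ge2$, and let $j=\max(2,m-1)$. Every finitely satisfiable $\mathcal{FLC}^m_=1\mathrm T$-sentence has a model of $j$-tuply exponential size. Satisfiability and finite satisfiability for $\mathcal{FLC}^m_=1\mathrm T$ are in $j$-NExpTime.*

*Proof.* For $m\le3$ this is Lemma 9. Otherwise apply Lemma 1, then Lemma 10 a total of $m-3$ times, and then Lemma 9. ∎

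## 4 Lower bounds for fluted logic with counting and one transitive relation

We now show that Theorem 11 is optimal. A *tiling system* consists of a finite set $\mathcal C$ of tiles, horizontal and vertical constraints $\mathcal C_H,\mathcal C_V\subseteq\mathcal C^2$, and an initial tile $c_0$. It *tiles* $\mathbb N^2$, or a square $[l]^2$, if tiles can be assigned to the points so that adjacent points obey the constraints and the origin receives $c_0$.

We use the usual encoding of computations by tilings (cf. [1]), in the following form. Fix a language in $j$-NExpTime. From any input one can compute, in polynomial time, a tiling system and a number $n\ge2$ in unary, such that:

- if the input is in the language, the system tiles $\mathbb N^2$;
- otherwise, it does not tile the square of side $\exp_j(n)-1$.

To obtain this form, take a machine all of whose runs halt within the time bound, and choose $n$ so that the side of the square exceeds that bound. Rows encode successive configurations, with each cell recording on which side the head lies, and $c_0$ forces the initial configuration. Accepting configurations repeat forever, and rejecting states have no tiles.

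**Theorem 12.** *For each $m\ge2$, satisfiability and finite satisfiability for $\mathcal{FLC}^m1\mathrm T$ are $\max(2,m-1)$-NExpTime-hard, even when the only quantifiers used are $\forall$, $\exists$ and $\exists_{\le1}$.*

The proof builds a pyramid whose side roughly doubles at each level, so we need a way to number levels. A *$t$-counter* is a fluted sentence without $T$, equality or counting, whose signature includes unary predicates $\mathrm{first},\mathrm{last}$ and binary predicates $\mathrm{next},\mathrm{skip}$, and which has the following properties. Congruences are modulo $t$.

**(K1)** Every model admits a function $\ell:A\to[t]$ such that
$$\mathrm{first}(a)\Leftrightarrow\ell(a)=0,\qquad\mathrm{last}(a)\Leftrightarrow\ell(a)=t-1,$$
$$\mathrm{next}(a,b)\Rightarrow\ell(b)\equiv\ell(a)+1,\qquad\ell(b)\equiv\ell(a)+2\Rightarrow\mathrm{skip}(a,b).$$

**(K2)** Every set $A$ with a surjection $\ell:A\to[t]$ is the domain of a model in which all four conditions hold as equivalences.

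**Lemma 13.** *Fix $m\ge2$, and let $h=\max(1,m-2)$. An $m$-variable $\exp_h(n)$-counter can be constructed in time polynomial in $n$.*

*Proof.* Suppose $m\le3$. Let unary predicates $b_0,\dots,b_{n-1}$ give the binary digits of $\ell$. Introduce binary predicates $b_i'$, with the conjuncts $\forall x(b_i(x)\to\forall y\,b_i'(x,y))$ and $\forall x(\neg b_i(x)\to\forall y\,\neg b_i'(x,y))$. The digits of both $\ell(x)$ and $\ell(y)$ are now available as fluted atoms. So the four predicates can be defined exactly by quantifier-free formulas of polynomial size. The case $m\ge4$ is treated in Appendix A. ∎

*Proof of Theorem 12.* Let $h=\max(1,m-2)$. Take a tiling system and a number $n$ as above, for a language in $(h+1)$-NExpTime, and put $t=\exp_h(n)\ge4$.

We first describe the pyramid. For $0\le i<t$, let $G_i=\{0,\dots,2^{i+1}-2\}^2$. Thus $G_0$ is a single point, and $G_{t-1}$ is the square of side $\exp_{h+1}(n)-1$. Let $\Delta=\{0,1,2\}^2$. For $i<t-1$, the *children* of $v\in G_i$ are the nine points $2v+\delta\in G_{i+1}$ with $\delta\in\Delta$. Neighbouring points have overlapping blocks of children. We need three facts, each of which can be checked one coordinate at a time.

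- **(P1)** Every point of $G_{i+1}$ has a parent, and any two of its parents differ by at most 1 in each coordinate.
- **(P2)** For $i\ge1$, any two points of $G_i$ differing by at most 1 in each coordinate have a common parent. Indeed, $z$ and $z+1$ both lie in $2\lfloor z/2\rfloor+\{0,1,2\}$.
- **(P3)** The grandchildren of $v$ lie in $4v+\{0,\dots,6\}^2$, and so are distinct modulo 8.

We use unary predicates $p_\xi$ for $\xi\in\mathbb Z_8^2$, recording coordinates modulo 8, and a unary predicate $o$, marking the origin of each level. For each tile $c$ and each $\delta\in\Delta$, we use unary predicates $c$ and $c^\delta$. The latter says that the child in position $\delta$ carries $c$. Let $\eta$ be the conjunction of a $t$-counter with the following groups of sentences, where $\xi$, $\delta$ and $c$ take all possible values.

**(1)** The $p_\xi$ partition the domain. So do the predicates $c$ and, for each fixed $\delta$, the predicates $c^\delta$.

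**(2)** There is an apex:
$$\exists x\big(\mathrm{first}(x)\wedge p_{(0,0)}(x)\wedge o(x)\big).$$

**(3)** Children exist:
$$\forall x\big(\neg\mathrm{last}(x)\wedge p_\xi(x)\to\exists y(T(x,y)\wedge\mathrm{next}(x,y)\wedge p_{2\xi+\delta}(y))\big).$$

**(4)** A grandchild is determined by its residue:
$$\forall x\,\exists_{\le1}y\big(T(x,y)\wedge\mathrm{skip}(x,y)\wedge p_\xi(y)\big).$$

**(5)** Each element describes a correctly tiled $3\times3$ block. That is, we take $\forall x\,\neg(c^\delta(x)\wedge d^{\delta'}(x))$ whenever $\delta'=\delta+(1,0)$ and $(c,d)\notin\mathcal C_H$, or $\delta'=\delta+(0,1)$ and $(c,d)\notin\mathcal C_V$.

**(6)** Children carry the tiles described:
$$\forall x\big(p_\xi(x)\wedge c^\delta(x)\to\forall y(T(x,y)\wedge\mathrm{next}(x,y)\wedge p_{2\xi+\delta}(y)\to c(y))\big).$$

**(7)** The origin carries the initial tile:
$$\forall x\big(o(x)\to c_0(x)\wedge\forall y(T(x,y)\wedge\mathrm{next}(x,y)\wedge p_{(0,0)}(y)\to o(y))\big).$$

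These are two-variable fluted sentences, and $\eta$ is computable in polynomial time. The following claim completes the reduction to both problems.

**Claim.** *If the system tiles $\mathbb N^2$, then $\eta$ has a finite model. If $\eta$ has a model, then the system tiles $G_{t-1}$.*

Let $f$ be a tiling of $\mathbb N^2$. Take as domain the disjoint union of the $G_i$, let $T$ be the transitive closure of the parent-to-child relation, and put $\ell=i$ on $G_i$. Interpret the counter by (K2). Since $T$ strictly increases $\ell$, the conjunction $T\wedge\mathrm{next}$ defines the child relation, and $T\wedge\mathrm{skip}$ defines the grandchild relation. At a point $v$, make true $p_{v\bmod8}$, the tile $f(v)$, and those $c^\delta$ with $c=f(2v+\delta)$. Make $o$ true just when $v=(0,0)$. Then (4) holds by (P3), and the other groups are immediate.

Conversely, take a model of $\eta$, with $\ell$ as in (K1). We construct maps $g_i:G_i\to A$, for $i<t$, such that:

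- (a) $\ell(g_i(v))=i$, and $g_i(v)$ satisfies $p_{v\bmod8}$;
- (b) if $w$ is a child of $v\in G_i$, then $(g_i(v),g_{i+1}(w))$ satisfies $T$ and $\mathrm{next}$.

Group (2) provides $g_0$. Suppose $g_0,\dots,g_i$ have been defined, where $i<t-1$, and let $w\in G_{i+1}$. For each parent $v$ of $w$, group (3) provides an element $b_v$ satisfying $p_{w\bmod8}$, such that $(g_i(v),b_v)$ satisfies $T$ and $\mathrm{next}$. By (K1), $\ell(b_v)=i+1$.

We show that $b_v$ does not depend on $v$. If $i=0$, there is only one parent. Otherwise, by (P1) and (P2), any two parents $v,v'$ of $w$ have a common parent $u$. By (b) and transitivity, $g_{i-1}(u)$ is $T$-related to both $b_v$ and $b_{v'}$. By (K1), it is also skip-related to both. Since they have the same residue, (4) gives $b_v=b_{v'}$. Define $g_{i+1}(w)$ to be this element. Then (a) and (b) are maintained.

Assign to each $w\in G_{t-1}$ the tile of $g_{t-1}(w)$. By (P2), any two adjacent points are children of a single point $v$. By (b) and (6), their tiles are the corresponding entries of the block described by $g_{t-2}(v)$. By (5), they obey the constraints. Finally, (2), (7) and (b) show inductively that every $g_i(0,0)$ satisfies $o$, so the origin receives $c_0$. This proves the claim, and with it the theorem. ∎

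In the intended model, $T$ is a strict partial order. Moreover, the proof consults next and skip only on $T$-related pairs, so the two-variable conjuncts of the counter for $m=2$ may be relativized to $T$. We therefore have the following strengthening.

**Corollary 14.** *Satisfiability and finite satisfiability for $\mathcal{FLC}^21\mathrm T$ remain 2-NExpTime-hard when every quantifier binding $x_2$ is guarded by $T(x_1,x_2)$. They remain so if, in addition, $T$ is required to be a strict partial order.*

Theorems 11 and 12 together give the classification announced in the introduction.

**Corollary 15.** *For each $m\ge2$, satisfiability and finite satisfiability for $\mathcal{FLC}^m1\mathrm T$ and for $\mathcal{FLC}^m_=1\mathrm T$ are $\max(2,m-1)$-NExpTime-complete.*

## 5 Conclusions

We have determined the complexity of fluted logic with counting and one transitive relation for every fixed number $m\ge2$ of variables. Two variables are as hard as three, and each further variable costs one exponential. Neither equality nor the restriction to finite models changes the complexity. By the nondeterministic time hierarchy theorem, the number of exponentials in the model-size bound of Theorem 11 cannot be reduced either.

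The two-variable lower bound uses two resources besides transitivity: additional binary predicates and the quantifier $\exists_{\le1}$. Without the former, and with subscripts in unary, finite satisfiability is in NExpTime by Corollary 4. Without the latter we are in the logic $\mathcal{FL}^21\mathrm T$ of [8], and Appendix B shows that the certificates of that paper can be searched for in exponential space. Thus counting strictly raises the two-variable complexity, unless ExpSpace equals 2-NExpTime.

## A Proof of Lemma 13 for $m\ge4$

As in [7], a large number is represented twice, by "in" and "out" predicates whose extra argument indexes a digit. The comparisons in [7] cost two variables per exponential. We spend only one, by certifying inequality alone: the tuple under comparison itself stores a position at which the two numbers differ.

In universal sentences $\forall x_1\cdots x_l\,\psi$ with $\psi$ quantifier-free, we allow atoms $p(x_i,\dots,x_j)$ with $j<l$. To restore flutedness, replace such an atom by a fresh $p'(x_i,\dots,x_l)$, and add $\forall\bar x(p(\bar x)\to\forall\bar y\,p'(\bar x,\bar y))$ and $\forall\bar x(\neg p(\bar x)\to\forall\bar y\,\neg p'(\bar x,\bar y))$. This needs no additional variables.

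Write $t_h=\exp_h(n)$, for $1\le h\le m-2$. A *register* of order $h$ and arity $k$ is a group of predicates encoding a function from $k$-tuples to $[t_h]$. A *test* of order $h$ and length $l$ is an $l$-ary predicate $\mathrm{ne}_{r,s}$, where $r$ and $s$ are registers of order $h$ and arity at most $l$. It is *sound* if $\mathrm{ne}_{r,s}(\bar a)$ implies $r(\bar a')\ne s(\bar a'')$, where $\bar a'$ is the prefix and $\bar a''$ the suffix of $\bar a$ of the appropriate lengths. It is *exact* if the converse also holds. We use only registers and tests with
$$k\le m-h,\qquad l\le m-h+1.\tag{$*$}$$

Each order $h$ has unary registers $u^h_0,u^h_1,u^h_2$ and predicates $\mathrm{first}_h,\mathrm{last}_h,\mathrm{next}_h$. Other registers and tests are introduced, with their axioms, as they are mentioned. The axioms of a register or test introduce only objects of lower order, so the total number of registers and tests depends only on $m$.

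By induction on $h$, we secure the following in every model.

1. Registers of order $h$ have well-defined values, and tests of order $h$ are sound.
2. $u^h_1\equiv u^h_0+1$ and $u^h_2\equiv u^h_1+1$ modulo $t_h$.
3. $\mathrm{first}_h(a)$ holds just when $u^h_0(a)=0$, and $\mathrm{last}_h(a)$ holds just when $u^h_1(a)=0$.
4. $\mathrm{next}_h(a,b)$ implies $u^h_0(b)=u^h_1(a)$.

We also include the axiom $\forall x\exists y\,\mathrm{next}_h(x,y)$. Together with (2) and (4), it makes $u^h_0$ surjective.

**Order 1.** A register consists of $n$ predicates giving its binary digits. Properties (1)–(4) are expressed directly by universal sentences of size polynomial in $n$.

**Order $h+1$: registers.** Write $u=u^h_0$ and $u^+=u^h_1$. A register $r$ of arity $k\le m-h-1$ consists of two $(k+1)$-ary predicates $\mathrm{in}_r$ and $\mathrm{out}_r$, with the axiom
$$\forall d\,\bar x\,e\,\big(\mathrm{ne}_{u,u}(d,\bar x,e)\vee(\mathrm{in}_r(d,\bar x)\leftrightarrow\mathrm{out}_r(\bar x,e))\big).$$
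The test has order $h$ and length $k+2$, in accordance with $(*)$. Fix $i\in[t_h]$. There are elements with $u$-value $i$. By soundness, $\mathrm{in}_r(d,\bar a)$ and $\mathrm{out}_r(\bar a,e)$ have one common truth value for all such $d$ and $e$. This defines the $i$th digit of $r(\bar a)$.

**Order $h+1$: tests.** For a test $\mathrm{ne}_{r,s}$ of length $l\le m-h$, introduce its own *pointer* register $p$, of order $h$ and arity $l$, and an $l$-ary predicate $\beta$. The axioms are
$$\forall d\,\bar x\,\big(\mathrm{ne}_{r,s}(\bar x)\to\mathrm{ne}_{u,p}(d,\bar x)\vee(\mathrm{in}_r(d,\bar x')\leftrightarrow\beta(\bar x))\big),$$
$$\forall\bar x\,e\,\big(\mathrm{ne}_{r,s}(\bar x)\to\mathrm{ne}_{p,u}(\bar x,e)\vee(\mathrm{out}_s(\bar x'',e)\leftrightarrow\neg\beta(\bar x))\big),$$
where $\bar x'$ and $\bar x''$ are the relevant prefix and suffix of $\bar x$. The pointer and the two tests of length $l+1$ obey $(*)$.

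Suppose $\mathrm{ne}_{r,s}(\bar a)$ holds, and choose $d=e$ with $u(d)=p(\bar a)$. By soundness, both tests of order $h$ are false. Hence $r(\bar a')$ and $s(\bar a'')$ differ in digit $p(\bar a)$. This establishes (1).

**Order $h+1$: arithmetic.** Incrementing a number flips digit 0, and flips digit $i+1$ exactly when digit $i$ changes from 1 to 0. For $(r,s)=(u^{h+1}_0,u^{h+1}_1)$ and $(r,s)=(u^{h+1}_1,u^{h+1}_2)$, let $\mathrm{flip}(x,e)$ abbreviate $\mathrm{out}_r(x,e)\leftrightarrow\neg\mathrm{out}_s(x,e)$, and take
$$\forall x\,e\,\big(\mathrm{first}_h(e)\to\mathrm{flip}(x,e)\big),$$
$$\forall d\,x\,e\,\Big(\mathrm{ne}_{u^+,u}(d,x,e)\vee\mathrm{first}_h(e)\vee\big(\mathrm{flip}(x,e)\leftrightarrow(\mathrm{in}_r(d,x)\wedge\neg\mathrm{in}_s(d,x))\big)\Big).$$
Choosing $u(d)=i$ and $u(e)=i+1$ gives (2). For (3), take
$$\forall x\big(\mathrm{first}_{h+1}(x)\leftrightarrow\forall e\,\neg\mathrm{out}_{u^{h+1}_0}(x,e)\big),$$
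and the same axiom for $\mathrm{last}_{h+1}$ and $u^{h+1}_1$.

For (4), introduce a binary register $z$ of order $h+1$. This obeys $(*)$ because $h+1\le m-2$. Take
$$\forall d\,x\,y\,\big(\mathrm{next}_{h+1}(x,y)\to(\mathrm{in}_z(d,x,y)\leftrightarrow\mathrm{in}_{u^{h+1}_1}(d,x))\big),$$
$$\forall x\,y\,e\,\big(\mathrm{next}_{h+1}(x,y)\to(\mathrm{out}_z(x,y,e)\leftrightarrow\mathrm{out}_{u^{h+1}_0}(y,e))\big).$$
Then $\mathrm{next}_{h+1}(a,b)$ implies $u^{h+1}_1(a)=z(a,b)=u^{h+1}_0(b)$. The induction is complete.

**The counter.** Take first, last and next from order $m-2$. Define skip as the negation of a test of length 2 for the registers $u^{m-2}_2$ and $u^{m-2}_0$. By $(*)$, every axiom uses at most $m$ variables. Properties (1)–(4) give (K1), with $\ell=u^{m-2}_0$.

For (K2), let $\ell:A\to[t_{m-2}]$ be surjective. Set $u^h_i=(\ell+i)\bmod t_h$, so that each $u^h_0$ is surjective. Give the register $z$ of order $h$ the value $u^h_1(a)$ on $(a,b)$. Let $\mathrm{first}_h$, $\mathrm{last}_h$ and $\mathrm{next}_h$ hold exactly when the equations in (3) and (4) do.

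Now work downwards from order $m-2$, making every test exact. Where a test of order greater than 1 holds, let its pointer name a digit at which the two numbers differ, and let $\beta$ be that digit of the first number. Elsewhere, choose the pointer and $\beta$ arbitrarily. Each pointer belongs to a single test of the next higher order, so these definitions neither conflict nor depend on themselves. Finally, interpret the predicates of each register according to its values. All the axioms hold. ∎

## B The two-variable logic without counting

**Proposition 16.** *Satisfiability for $\mathcal{FL}^21\mathrm T$ is in ExpSpace, and hence, by [10], ExpSpace-complete.*

*Proof.* We recall the result needed from [8, Lemmas 2–4]. A *basic* formula has one of the forms
$$\exists x\,\mu,\qquad\forall x\,\mu,\qquad\forall x(\pi\to\exists y(\mu(y)\wedge\pm T(x,y))),\qquad\forall x(\pi\to\forall y(\pi'(y)\to\pm T(x,y))),$$
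where $\pi,\pi'$ are 1-types and $\mu$ is unary and quantifier-free. A *super-type* is a pair $\langle\pi,\Pi\rangle$ of a 1-type and a set of 1-types. A set $\Psi$ of basic formulas is satisfiable if and only if there are a non-empty set $S$ of super-types, with set of first components $Q$, and a transitive relation $\ll$ on $Q$, such that:

- (C1) if $\langle\pi,\Pi\rangle\in S$ and $\pi'\in\Pi$, then some $\langle\pi',\Pi'\rangle\in S$ has $\Pi'\subseteq\Pi$;
- (C2) if $\langle\pi,\Pi\rangle,\langle\pi',\Pi'\rangle\in S$ and $\pi\ll\pi'$, then $\{\pi'\}\cup\Pi'\subseteq\Pi$;
- conditions (i)–(vi) of [8, Section 3.1] hold for the members of $\Psi$.

Each of the conditions (i)–(vi) concerns either $(Q,\ll)$ alone, or each member of $S$ separately, relative to $(Q,\ll)$. Each can be checked in time polynomial in $\|\Psi\|$ and the number of 1-types.

By renaming, we may assume that the given sentence $\varphi$ has conjuncts $\forall x(\alpha\to\forall y\,\delta)$ and $\forall x(\alpha\to\exists y(\gamma\wedge\pm T(x,y)))$. Here fresh unary predicates record the signs of witnesses. Say that $\pi$ *permits* a 2-type if that type satisfies $\delta$ for every universal conjunct with $\pi\models\alpha$. Form a set $\Psi$ of basic formulas, over the same unary predicates, as follows.

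- If $\pi$ permits no 2-type containing $\pi'(y)$ and a given sign of $T$, require the opposite sign from $\pi$ to $\pi'$.
- For each existential conjunct with $\pi\models\alpha$, require elements of type $\pi$ to have a witness of the given sign whose 1-type extends to a permitted 2-type satisfying $\gamma\wedge\pm T$.

Then $\Psi$ has exponential size, and $\varphi$ entails $\Psi$. Conversely, given a model of $\Psi$, duplicate its elements so that the witnesses of each element can be chosen distinct. Assigning permitted 2-types then gives a model of $\varphi$.

To test $\Psi$, guess $Q$, $\ll$ and a set $U(\pi)\subseteq Q$ for each $\pi\in Q$, and check the conditions on $(Q,\ll)$ alone. Call $\langle\pi,\Pi\rangle$ *acceptable* if $\pi\in Q$, it meets its own conditions among (i)–(vi), $\{\pi\}\cup\Pi\subseteq U(\pi)$, and $U(\pi')\subseteq\Pi$ whenever $\pi\ll\pi'$. Any set of acceptable super-types satisfies (C2). Conversely, if $S$ is as required, all its members are acceptable when $U(\pi)$ is the union of the sets $\{\pi\}\cup\Pi$ with $\langle\pi,\Pi\rangle\in S$.

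For each $\pi\in Q$, guess an acceptable super-type with first component $\pi$. Then guess, depth-first, the acceptable super-types demanded by (C1), ending a branch when a super-type repeats on it. The search can succeed exactly when a suitable $S$ exists. The sets $\Pi$ never grow along a branch, so branches have length $O(|Q|^2)$. The search therefore takes exponential space, and Savitch's theorem removes the nondeterminism. ∎
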